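\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ind}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathsf A}\newcommand{\sB}{\mathsf B}\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}\newcommand{\sE}{\mathsf E}\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}\newcommand{\sJ}{\mathsf J}\newcommand{\sN}{\mathsf N}
\newcommand{\sO}{\mathsf O}\newcommand{\sP}{\mathsf P}\newcommand{\sQ}{\mathsf Q}
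\newcommand{\sR}{\mathsf R}\newcommand{\sS}{\mathsf S}\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\bPhi}{\boldsymbol\Phi}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bSig}{\boldsymbol\Sigma}

\begin{document}

\begin{frontmatter}

\title{Indefinite Conditional Mean-Field Type Linear Quadratic Control of Regime-Switching Diffusions under Information Stable by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the conditional mean-field type linear quadratic problem for regime-switching diffusions with indefinite weights, when the control must be measurable with respect to a prescribed family of $\sigma$-fields. The coefficients are bounded and adapted to an environment independent of the Brownian motion. The information is called stable if it is preserved by averaging out the Brownian increments over any time interval. For stable information, three conditions are shown to be equivalent: the cost is uniformly convex; some operator adjustment turns it into an equivalent cost with standard definite weights; and an operator Riccati equation has a solution with uniformly positive control weight. Each condition yields the optimal feedback, the optimal cost, and the unique solution of the Hamiltonian system in decoupled form. Conversely, if the information is not stable, this decoupled form fails for some positive definite problem. Thus the full-information theorem of Guo, Wang and Wang extends, with its decoupling formulas, exactly to stable information. The Riccati equation reduces to $n\times n$ matrix equations when the regime is observed and the $n$-dimensional state is reported exactly but late or intermittently. It reduces to $nd\times nd$ matrix equations when the $d$ regimes are seen through a public hidden Markov signal and a fixed set of Brownian components is observed. Noisy observation of the state is not treated.
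\end{abstract}

\end{frontmatter}

\section{Introduction}

In a stochastic linear quadratic (LQ) problem the control weight need not be positive, because a control that enters the diffusion is also charged for the variance it creates~\cite{CLZ}. Sun et al.~\cite{SLY} proved that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation, and random coefficients were treated in~\cite{SXY}. A practical way to verify convexity is the equivalent cost functional method of Yu~\cite{Yu}: one adds the It\^o expansion of a quadratic form to the cost so that the new weights become definite. Li et al.~\cite{LLY} developed it for mean-field problems, and Li et al.~\cite{LWZ} for regime switching.

When many particles share one Markov chain, their mean-field limit is conditioned on the history of the chain~\cite{NYH}. This leads to conditional mean-field type problems. Guo, Wang and Wang~\cite[Theorem~4.1]{GWW} recently proved the following result for the LQ case. If two regime-dependent matrix families $H,K$ make the transformed weights definite, then the Hamiltonian system and the Riccati equations are uniquely solvable, and they give the adjoint processes, the optimal feedback and the optimal cost. By \cite[Lemma~4.3]{GWW} and the equivalence proved by Mei et al.~\cite{MWY}, this hypothesis amounts to uniform convexity. In all these results the controller has full information. Partial observation is proposed in \cite{GWW} as a direction for future work.

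This paper determines how much the information may be restricted without losing that theorem. The restriction matters for indefinite weights, since a problem can be uniformly convex for a poorly informed controller and unbounded below for a fully informed one. The main difficulty is that the value is now a quadratic form on a space of random variables, to which It\^o's formula does not apply. In particular, the weight attached to newly injected noise differs from the weight attached to the state.

We now compare our approach with the closest work. Wei and Yong~\cite{WY} study operator coefficients on spaces of random variables, and they point out the need for a separate diffusion weight. Their Riccati theory assumes positivity conditions, a prescribed diffusion-weight mapping, and compatibility conditions for that mapping. For information constraints, we construct the diffusion weight, allow indefinite weights, and characterize when such a weight exists. Particular information structures have their own literature. Delay with multiplicative noise is studied in \cite{ZX,LM}, and indefinite discrete-time problems with delay or lost packets in \cite{NYZZ,QXZ}. The predictor form of the control in Theorem~\ref{th:late} is familiar from this literature. The conditional moments in Theorem~\ref{th:hid} are of the type used for filtering by Bj\"ork~\cite{Bj}. Nonlinear McKean--Vlasov problems with hidden switching are considered in \cite{FPR}. Our main tool is the Wiener chaos expansion indexed by finite sets of times, as in \cite{Mey}. The averaging projections we use are those of Tsirelson's spectral theory of noises~\cite{Ts}.

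Our contributions are the following. They concern bounded coefficients adapted to an environment independent of the Brownian motion.
\begin{itemize}
\item For every stable information pattern (Definition~\ref{def:stable}), the existence of a definite equivalent cost, uniform convexity, and strongly regular solvability of a Riccati equation are equivalent. They yield the optimal feedback and cost and decouple the Hamiltonian system (Theorem~\ref{th:main}). Full information gives back \cite[Theorem~4.1]{GWW}.
\item Stability is necessary for this decoupling, already within positive definite problems (Theorem~\ref{th:nec}). For one unstable filtration we also show that no feedback by bounded operators is optimal for all initial states.
\item We obtain matrix criteria in two cases: an observed regime with late or intermittent reports of the state (Theorem~\ref{th:late}), and a regime seen through a public hidden Markov signal (Theorem~\ref{th:hid}). Two examples give exact solvability horizons beyond those allowed by the hypothesis of \cite{GWW}.
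\end{itemize}

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:pd} identifies the obstruction in the positive definite case, and Section~\ref{sec:ind} contains the main theorem. The matrix equations are derived in Section~\ref{sec:mat}. Sections~\ref{sec:ex} and~\ref{sec:fin} give examples and a portfolio application, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

Fix $T>0$. Let $W$ be an $N$-dimensional Brownian motion, and let $\mathbb F^c\subset\mathbb F^e$ be filtrations satisfying the usual conditions. We assume that $\F^e_T$ is independent of $W$ and that $L^2(\F^e_T)$ is separable. The filtration $\mathbb F^e$ describes the environment. Its common part $\mathbb F^c$ carries a Markov chain $\theta$ with state space $\mathbb D=\{1,\dots,d\}$ and generator $(\lambda^{\ell j})$. Put $\F_t=\F^e_t\vee\F^W_t$. Conditional expectations given $\F_t,\F^e_t,\F^c_t$ are written $\E_t,\E^e_t,\E^c_t$, and $\bar X_t=\E^c_t[X_t]$.

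Let $\cH_t$ be the space of square-integrable $\F_t$-measurable vectors, the dimension being clear from the context. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ always refer to $L^2(\Omega)$ and to the associated operator norm. We write $|x|^2_M=x^\top Mx$. A \emph{bounded family} is a uniformly bounded, strongly measurable family of operators on the spaces $\cH_t$, extended by zero on $\cH_t^\perp$.

The state and the control take values in $\mathbb R^n$ and $\mathbb R^m$. The dynamics and the cost are
\begin{equation}\label{eq:state}
\dd X_t=[AX+\widehat A\bar X+Bu+\widehat B\bar u+\alpha]\dd t+\sum_{i=1}^N[C^iX+\widehat C^i\bar X+D^iu+\widehat D^i\bar u+\beta^i]\dd W^i_t,\qquad X_0=\xi,
\end{equation}
\begin{equation}\label{eq:cost}
\begin{aligned}
J(\xi;u)=\frac12\E\Bigl\{&\int_0^T\bigl[|X|^2_Q+2X^\top Su+|u|^2_R+|\bar X|^2_{\widehat Q}+2\bar X^\top\widehat S\bar u+|\bar u|^2_{\widehat R}+2q^\top X+2r^\top u\bigr]\dd t\\
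&+|X_T|^2_G+|\bar X_T|^2_{\widehat G}+2g^\top X_T\Bigr\}.
\end{aligned}
\end{equation}
Terms linear in $\bar X$ and $\bar u$ have been absorbed into $q,r,g$. The following assumptions hold throughout.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em]
\item The matrices in \eqref{eq:state} are bounded and $\mathbb F^e$-progressive. The processes $\alpha,\beta^i$ are square-integrable and $\mathbb F^e$-progressive, and $\xi\in L^2(\F^e_0)$.
\item The running weights are bounded and $\mathbb F^e$-progressive, $G,\widehat G$ are bounded and $\F^e_T$-measurable, and $Q,\widehat Q,R,\widehat R,G,\widehat G$ are symmetric. The processes $q,r$ are square-integrable and $\mathbb F^e$-progressive, and $g\in L^2(\F^e_T)$.
\end{enumerate}

An \emph{information pattern} is a family of completed $\sigma$-fields $\cG_t\subset\F_t$ for which $\sE_t=\E[\,\cdot\mid\cG_t]$ is strongly measurable in $t$. Every subfiltration is one, but we do not require $\cG_t$ to increase. Let $U_t=L^2(\cG_t;\mathbb R^m)$. The admissible set $\mathcal U$ consists of the square-integrable $\mathbb F$-progressive $u$ with $u_t\in U_t$ for a.e.\ $t$.

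\medskip
\noindent\textbf{Problem CMF$_{\cG}$.} Minimize $J(\xi;u)$ over $u\in\mathcal U$ subject to \eqref{eq:state}.
\medskip

The problem in \cite{GWW} has $\F^c_t=\F^\theta_t$, $\F^e_t=\F^\theta_t\vee\sigma(\xi)$, $\cG_t=\F_t$, and matrices that are functions of $(\theta_t,t)$.

Set $\widetilde A=A+\widehat A$, and likewise for the other matrices. Define $\sA=A+\widehat A\,\E^c_t$, and define $\sB,\sC,\sD$ in the same way, stacking the $N$ diffusion components. Define $\sQ=Q+\E^c_t\widehat Q\,\E^c_t$, and define $\sS,\sR,\sG$ in the same way. The drift and the diffusion of $X$ are then
\[
b=\sA X+\sB u+\alpha,\qquad \sigma=\sC X+\sD u+\beta .
\]
For any bounded families $\sA',\sC'$, Picard iteration shows that $\dd Z=(\sA'Z+b')\dd s+(\sC'Z+\sigma')\cdot\dd W$, $Z_t\in\cH_t$, has a unique solution, and
\begin{equation}\label{eq:est}
\E\sup_{t\le s\le t_1}|Z_s|^2\le c\Bigl(\|Z_t\|^2+\int_t^{t_1}(\|b'_s\|^2+\|\sigma'_s\|^2)\dd s\Bigr),\qquad t\le t_1\le T.
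\end{equation}
Let $J^0(t,\eta;u)$ be the cost on $[t,T]$ with $X_t=\eta\in\cH_t$ and with $\alpha,\beta,q,r,g$ set to zero. The cost is \emph{uniformly convex} if, for some $\delta>0$,
\begin{equation}\label{eq:uc}
2J^0(0,0;u)\ge\delta\int_0^T\|u_t\|^2\dd t,\qquad u\in\mathcal U .
\end{equation}

For an interval $I\subset[0,T]$, let $\sN_I$ be the conditional expectation given $\F^e_T$ and the increments of $W$ over intervals disjoint from $I$.

\begin{Definition}\label{def:stable}
An information pattern is \emph{stable} if, for a.e.\ $t$, $\sN_IL^2(\cG_t)\subset L^2(\cG_t)$ for every interval $I$.
\end{Definition}

Since $\sN_I$ is self-adjoint, this means that $\sE_t$ commutes with every $\sN_I$. A large class of stable patterns is given by
\begin{equation}\label{eq:class}
\cG_t=\cY_t\vee\sigma\Bigl(\int_0^\nu\mathcal K(t,s)\dd W_s:\ \nu\le t\Bigr),
\end{equation}
where $\cY_t\subset\F^e_t$ is arbitrary and $\mathcal K(t,\cdot)$ is a bounded $\cY_t\otimes\mathcal B[0,t]$-measurable matrix. Indeed, $L^2(\cG_t)$ is spanned by the variables
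\[
\eta\exp\Bigl(\int_0^tf^\top\mathcal K\dd W-\frac12\int_0^t|\mathcal K^\top f|^2\dd s\Bigr),
\]
with $\eta$ bounded and $\cY_t$-measurable and $f$ a step function, and $\sN_I$ merely replaces $f$ by $f\ind_{I^c}$. Thus any information about the environment is allowed. It may be combined with hidden Brownian components, or with delays and losses of Brownian increments that are determined by the observed part of the environment. On the other hand, $\cG_t=\sigma(W_t)$ is not stable.

\section{Positive Definite Coefficients Case}\label{sec:pd}

In this section the information pattern is arbitrary. The standard condition on weights $(\sQ,\sS,\sR,\sG)$ takes the following form.
\begin{enumerate}[label=$\mathbf{(PD)}$,leftmargin=3em]
\item $\sG\ge0$, and there is $\delta>0$ such that, for a.e.\ $t$ and all $x\in\cH_t$, $v\in U_t$,
\[
\ip{\sR v}{v}\ge\delta\|v\|^2,\qquad \ip{\sQ x}{x}+2\ip{\sS v}{x}+\ip{\sR v}{v}\ge0 .
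\]
\end{enumerate}
The Hamiltonian system consists of \eqref{eq:state} and
\begin{equation}\label{eq:ham}
\left\{\begin{aligned}
&\dd p_t=-(\sA^*p+\sC^*\zeta+\sQ X+\sS u+q)\dd t+\zeta_t\cdot\dd W_t+\dd\mathfrak m_t,\qquad p_T=\sG X_T+g,\\
&\sE_t(\sB^*p+\sD^*\zeta+\sS^*X+\sR u+r)=0 .
\end{aligned}\right.
\end{equation}
Here $u\in\mathcal U$, the processes $X,p,\zeta$ are adapted and square-integrable, and $\mathfrak m$ is a square-integrable martingale, null at zero and strongly orthogonal to $W$. In \cite{GWW}, $\mathfrak m$ is an integral with respect to the martingales of the chain. The next lemma is standard; compare \cite{WYY}.

\begin{Lemma}\label{lem:ol}
Condition $\mathbf{(PD)}$ implies uniform convexity. If the cost is uniformly convex, the Hamiltonian system has a unique solution, and its control is the unique optimal control.
\end{Lemma}
\begin{proof}
Let $\Theta^0=-(\sE\sR\sE)^{-1}\sE\sS^*$, with the inverse taken on $U_t$, and put $w=u-\Theta^0X$. Completing the square gives $2J^0(0,0;u)\ge\delta\int\|w\|^2\dd t$. Estimate \eqref{eq:est}, applied with $\sA+\sB\Theta^0$ and $\sC+\sD\Theta^0$, gives $\int\|u\|^2\dd t\le c\int\|w\|^2\dd t$. This proves the first assertion.

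Under \eqref{eq:uc}, $J$ has a unique minimizer on the Hilbert space $\mathcal U$, and this is its only critical point. For fixed $u$, the driver in \eqref{eq:ham} is Lipschitz in $(p,\zeta)$ for the norm of $L^2(\Omega)$. The usual contraction argument, with the Kunita--Watanabe decomposition, therefore gives a unique $(p,\zeta,\mathfrak m)$. It\^o's product rule shows that the left side of the last line of \eqref{eq:ham} is the gradient of $J$ at $u$. The second assertion follows.
\end{proof}

In \cite{GWW}, the decoupling rests on the formula $\zeta^i=\Phi\sigma^i$. Any relation $\zeta_t=(\text{linear operator})\,\sigma_t$ forces $\zeta_t$ to vanish when $\sigma_t$ does. Even this weak consequence restricts the information.

\begin{Theorem}\label{th:nec}
Consider the problems satisfying $\mathbf{(A1)}$ and $\mathbf{(A2)}$ with $n=2$, $m=1$, $Q=0$, $S=0$, $R=1$, $G\ge0$, and no mean-field or inhomogeneous terms. Suppose that, in each of them, the solution of the Hamiltonian system has $\zeta_t=0$ for a.e.\ $t$ at which $\sigma_t=0$ a.s. Then the information pattern is stable.
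\end{Theorem}
\begin{proof}
See \ref{app:nec}.
\end{proof}

\section{Indefinite Coefficients Case}\label{sec:ind}

We show next that stability is also sufficient, with no sign condition on the individual weights. The adjustments of the cost are most easily described in chaos coordinates.

Let $\Gamma$ be the set of finite sequences $\gamma=(s_1<\dots<s_k)$ in $(0,T)$, $k\ge0$. It carries Lebesgue measure on each simplex and a unit mass at $\emptyset$. Put $\tau(\gamma)=s_k$ and $\tau(\emptyset)=0$. For $t>\tau(\gamma)$, let $\gamma t$ be the sequence obtained by appending $t$. The Wiener chaos expansion identifies $x\in L^2(\F_T;\mathbb R^n)$ with its kernel
\[
x(\gamma)\in L^2\bigl(\F^e_T;\mathbb R^n\otimes(\mathbb R^N)^{\otimes k}\bigr),\qquad \|x\|^2=\int_\Gamma\|x(\gamma)\|^2\dd\gamma .
\]
In these coordinates,
\begin{equation}\label{eq:chaos}
(\E_tx)(\gamma)=\ind_{\{\tau(\gamma)\le t\}}\E^e_t[x(\gamma)],\quad
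(\sN_Ix)(\gamma)=\ind_{\{\gamma\cap I=\emptyset\}}x(\gamma),\quad
\Bigl(\int_0^T\sigma\cdot\dd W\Bigr)(\gamma t)=\sigma_t(\gamma).
\end{equation}
In the last identity, the Brownian index of $\sigma_t$ becomes the last tensor factor.

An operator $\mathsf T$ is \emph{diagonal} if $(\mathsf Tx)(\gamma)=\mathsf T(\gamma)x(\gamma)$ for a bounded strongly measurable field $\mathsf T(\gamma)$. Its norm is then $\operatorname{ess\,sup}_\gamma\|\mathsf T(\gamma)\|$. For families, we require joint measurability in $(t,\gamma)$. Multiplication by a bounded $\F^e_T$-measurable matrix is diagonal. So is $\E^c_t$, whose field vanishes for $\gamma\ne\emptyset$. Hence all the coefficient operators are diagonal.

A bounded operator on a space of square-integrable functions with values in a separable Hilbert space acts pointwise if and only if it commutes with all bounded scalar multipliers \cite[Theorem~XIII.84]{RS}. The sets $\{\gamma\cap I=\emptyset\}$, for intervals with rational endpoints, separate the points of $\Gamma$ and so generate its Borel sets. Applying the quoted theorem on the product of $[0,T]$ with each simplex, we find that \emph{the family $\sE_t$ is diagonal when the pattern is stable}.

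Let $\Delta$ be the space of pairs $\sH=(\sH_T,\dot\sH)$, where $\sH_T$ is a self-adjoint diagonal operator on $L^2(\F_T;\mathbb R^n)$ and $\dot\sH$ is a self-adjoint diagonal bounded family. Such a pair defines
\begin{equation}\label{eq:H}
\sH_t(\gamma)=\E^e_t\Bigl[\sH_T(\gamma)-\int_t^T\dot\sH_s(\gamma)\dd s\Bigr]\E^e_t\quad(\tau(\gamma)\le t),\qquad
\sH^\sharp_t(\gamma)=\sH_t(\gamma t)\quad(\tau(\gamma)<t).
\end{equation}
The first expression is a product of three operators. The operator $\sH_t$ acts on states, while $\sH^\sharp_t$ acts on diffusion coefficients. The map $(\gamma,t)\mapsto\gamma t$ is measure preserving onto $\Gamma\setminus\{\emptyset\}$. Therefore $\sH^\sharp_t$ is well defined for a.e.\ $t$, and
\begin{equation}\label{eq:Hbound}
\max\{\|\sH_t\|,\|\sH^\sharp_t\|\}\le\|\sH_{t_1}\|+\int_t^{t_1}\|\dot\sH_s\|\dd s\qquad\text{for a.e. }t\le t_1 .
\end{equation}

\begin{Lemma}\label{lem:ito}
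Let $\sH\in\Delta$. Suppose that $\dd X=b\,\dd s+\sigma\cdot\dd W$ and $\dd Z=b'\dd s+\sigma'\cdot\dd W$ on $[t,T]$, with $X_t,Z_t\in\cH_t$ and square-integrable progressive coefficients. Then
\[
\ip{\sH_TX_T}{Z_T}-\ip{\sH_tX_t}{Z_t}=\int_t^T\bigl[\ip{\dot\sH X+\sH b}{Z}+\ip{\sH X}{b'}+\ip{\sH^\sharp\sigma}{\sigma'}\bigr]\dd s .
\]
\end{Lemma}
\begin{proof}
Put $t_\gamma=t\vee\tau(\gamma)$. By \eqref{eq:chaos}, for a.e.\ $\gamma$ the kernel $X_s(\gamma)$ vanishes for $s<t_\gamma$, and
\[
X_s(\gamma)=X_{t_\gamma}(\gamma)+\int_{t_\gamma}^sb_\nu(\gamma)\dd\nu,\qquad s\ge t_\gamma .
\]
The starting value is $X_t(\gamma)$ if $\tau(\gamma)\le t$. It is $\sigma_\nu(\gamma')$ if $\gamma=\gamma'\nu$ with $\nu>t$. The same holds for $Z$.

Apply the ordinary product rule on $[t_\gamma,T]$ to the absolutely continuous function
\[
s\mapsto\Bigl\langle\Bigl[\sH_T(\gamma)-\int_s^T\dot\sH_\nu(\gamma)\dd\nu\Bigr]X_s(\gamma),Z_s(\gamma)\Bigr\rangle .
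\]
All kernels at time $s$ are $\F^e_s$-measurable, so the bracket can be replaced by $\sH_s(\gamma)$ in the resulting identity. Now integrate over $\gamma$. The boundary terms at $t_\gamma$ with $\tau(\gamma)\le t$ give $\ip{\sH_tX_t}{Z_t}$. The remaining ones give
\[
\int_t^T\int_{\{\tau(\gamma')<\nu\}}\ip{\sH_\nu(\gamma'\nu)\sigma_\nu(\gamma')}{\sigma'_\nu(\gamma')}\dd\gamma'\dd\nu=\int_t^T\ip{\sH^\sharp_\nu\sigma_\nu}{\sigma'_\nu}\dd\nu .\qedhere
\]
\end{proof}

For $\sH\in\Delta$, define the transformed weights
\begin{equation}\label{eq:weights}
\begin{aligned}
\sQ^\sH&=\sQ+\dot\sH+\sA^*\sH+\sH\sA+\sC^*\sH^\sharp\sC,&\qquad \sS^\sH&=(\sS+\sH\sB+\sC^*\sH^\sharp\sD)\sE,\\
\sR^\sH&=\sE(\sR+\sD^*\sH^\sharp\sD)\sE,& \sG^\sH&=\sG-\sH_T .
\end{aligned}
\end{equation}
Lemma~\ref{lem:ito} gives, for $u\in\mathcal U$,
\begin{equation}\label{eq:equiv}
2J^0(t,\eta;u)=\ip{\sH_t\eta}{\eta}+\int_t^T\bigl[\ip{\sQ^\sH X}{X}+2\ip{\sS^\sH u}{X}+\ip{\sR^\sH u}{u}\bigr]\dd s+\ip{\sG^\sH X_T}{X_T}.
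\end{equation}
Inhomogeneous data add only linear and constant terms. So \eqref{eq:weights} are the quadratic weights of an equivalent cost functional.

The Riccati equation for $\sP\in\Delta$ is
\begin{equation}\label{eq:ric}
\dot\sP=\mathcal R(\sP):=\sS^\sP(\sR^\sP)^{-1}(\sS^\sP)^*-\sQ-\sA^*\sP-\sP\sA-\sC^*\sP^\sharp\sC,\qquad \sP_T=\sG,
\end{equation}
with the inverse taken on $U_t$. A solution is \emph{strongly regular} if $\sR^\sP$ is uniformly positive on $U_t$. For such a solution put $\Theta=-(\sR^\sP)^{-1}(\sS^\sP)^*$, and consider the linear equation
\begin{equation}\label{eq:phi}
\varphi_t=\E^e_t\Bigl[g+\int_t^T\psi_s\dd s\Bigr],\qquad
\begin{aligned}
\psi&=\sA^*\varphi+\sP\alpha+\sC^*\sP^\sharp\beta+q+\Theta^*\hbar,\\
\hbar&=\sE(\sB^*\varphi+\sD^*\sP^\sharp\beta+r).
\end{aligned}
\end{equation}

\begin{Theorem}\label{th:main}
Assume $\mathbf{(A1)}$ and $\mathbf{(A2)}$, and let the information pattern be stable. The following statements are equivalent.
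\begin{enumerate}[label=\textup{(\roman*)}]
\item For some $\sH\in\Delta$, the weights \eqref{eq:weights} satisfy $\mathbf{(PD)}$.
\item The cost is uniformly convex on $\mathcal U$.
\item Equation \eqref{eq:ric} has a strongly regular solution.
\end{enumerate}
When they hold, the strongly regular solution is unique, and \eqref{eq:phi} has a unique square-integrable $\mathbb F^e$-adapted solution. The unique optimal control is the feedback
\begin{equation}\label{eq:u}
u^*_t=\Theta_tX^*_t-(\sR^\sP_t)^{-1}\hbar_t .
\end{equation}
The unique solution of the Hamiltonian system is given by $(X^*,u^*)$ and
\begin{equation}\label{eq:p}
p_t=\sP_tX^*_t+\varphi_t,\qquad \zeta_t=\sP^\sharp_t(\sC X^*_t+\sD u^*_t+\beta_t).
\end{equation}
The optimal cost is
\begin{equation}\label{eq:V}
\mathcal V(\xi)=\frac12\ip{\sP_0\xi}{\xi}+\ip{\varphi_0}{\xi}+\frac12\int_0^T\bigl[\ip{\sP^\sharp\beta}{\beta}+2\ip{\varphi}{\alpha}-\ip{(\sR^\sP)^{-1}\hbar}{\hbar}\bigr]\dd t .
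\end{equation}
\end{Theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

Theorems~\ref{th:nec} and~\ref{th:main} together give the classification announced in the introduction.

\begin{Corollary}\label{cor}
An information pattern is stable if and only if every uniformly convex problem satisfying $\mathbf{(A1)}$ and $\mathbf{(A2)}$ admits a decoupling \eqref{eq:p}, for some bounded families $\sP,\sP^\sharp$ and some $\mathbb F^e$-adapted $\varphi$.
\end{Corollary}

\section{Matrix Riccati Equations}\label{sec:mat}

We now specialize to the following structure.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em,start=3]
\item $\F^e_t=\F^c_t\vee\mathcal X$, where $\mathcal X$ is a nontrivial $\sigma$-field independent of $\F^c_T$ and $\xi$ is $\mathcal X$-measurable. All other data are $\mathbb F^c$-progressive or $\F^c_T$-measurable.
\end{enumerate}
If $\xi$ is deterministic, $\mathcal X$ represents a private coin of the controller. Put $\sJ=\E^c_T$. On $\cH_t$ it coincides with $\E^c_t$, and it commutes with the coefficient matrices. Thus $\sA=A(1-\sJ)+\widetilde A\sJ$, and likewise for the other operators.

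We speak of the \emph{Markov case} when $\theta$ is an $\mathbb F^c$-Markov chain and the matrices are functions of $(\theta_t,t)$, written $A_{(\theta_t,t)}$ and so on.

\begin{Remark}\label{rem:HK}
In the Markov case, let $H,K$ be Lipschitz symmetric matrix families as in \cite{GWW}, and let $(\mathcal LH)_{(\ell,t)}=\partial_tH_{(\ell,t)}+\sum_j\lambda^{\ell j}H_{(j,t)}$. Take
\[
\sH_T=H_{(\theta_T,T)}(1-\sJ)+K_{(\theta_T,T)}\sJ,\qquad \dot\sH_t=(\mathcal LH)_{(\theta_t,t)}(1-\sJ)+(\mathcal LK)_{(\theta_t,t)}\sJ .
\]
Dynkin's formula gives $\sH_t=H_{(\theta_t,t)}(1-\sJ)+K_{(\theta_t,t)}\sJ$, and $\sH^\sharp_t$ multiplies each diffusion component by $H_{(\theta_t,t)}$. Hence \eqref{eq:weights} are the weights $Q^{HK},\widetilde Q^{HK},\dots$ of \cite{GWW}, with the control restricted to $U_t$. The hypothesis of \cite[Theorem~4.1]{GWW} therefore implies \textup{(i)} for every information pattern.
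\end{Remark}

\subsection{Late and Intermittent Reports of the State}

Let $\vartheta$ be an $\mathbb F^c$-adapted, nondecreasing, right-continuous process with $0\le\vartheta_t\le t$. At time $t$, the latest report of the state is $X_{\vartheta_t}$. This covers delays, sampling, and outages driven by the regime. We use the stable pattern
\begin{equation}\label{eq:late}
\cG_t=\F^e_t\vee\sigma(W_{s\wedge\vartheta_t}:s\le t).
\end{equation}
Consider the equations
\begin{equation}\label{eq:riclate}
\left\{\begin{aligned}
\Psi^\nu_t&=\E^c_t\Bigl[G+\int_t^T\Bigl(A^\top\Psi^\nu+\Psi^\nu A+\sum_iC^{i\top}\Xi C^i+Q-\ind_{\{\nu\le\vartheta_s\}}L\Sigma^{-1}L^\top\Bigr)\dd s\Bigr],\quad t\ge\nu,\\
\Pi_t&=\E^c_t\Bigl[\widetilde G+\int_t^T\Bigl(\widetilde A^\top\Pi+\Pi\widetilde A+\sum_i\widetilde C^{i\top}\Xi\widetilde C^i+\widetilde Q-\widetilde L\widetilde\Sigma^{-1}\widetilde L^\top\Bigr)\dd s\Bigr],
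\end{aligned}\right.
\end{equation}
for $\nu=0$ and a.e.\ $\nu\in(0,T)$, where $\Phi_t=\Psi^0_t$, $\Xi_t=\Psi^t_t$, and
\[
\begin{aligned}
\Sigma&=R+\sum_iD^{i\top}\Xi D^i,&\qquad L&=S+\Phi B+\sum_iC^{i\top}\Xi D^i,\\
\widetilde\Sigma&=\widetilde R+\sum_i\widetilde D^{i\top}\Xi\widetilde D^i,& \widetilde L&=\widetilde S+\Pi\widetilde B+\sum_i\widetilde C^{i\top}\Xi\widetilde D^i .
\end{aligned}
\]
Solutions are required to be symmetric, bounded, jointly measurable and $\mathbb F^c$-adapted. The matrix $\Psi^\nu_t$ is the weight at time $t$ of noise injected at time $\nu$.

\begin{Theorem}\label{th:late}
Assume $\mathbf{(A1)}$--$\mathbf{(A3)}$ and \eqref{eq:late}. The cost is uniformly convex if and only if \eqref{eq:riclate} has a solution with $\Sigma,\widetilde\Sigma$ uniformly positive definite. This solution is unique, and
\begin{equation}\label{eq:ulate}
u^*_t=-\Sigma^{-1}L^\top(\sE_tX^*_t-\bar X^*_t)-\widetilde\Sigma^{-1}(\widetilde L^\top\bar X^*_t+\hbar_t),\qquad \hbar=\widetilde B^\top\varphi+\sum_i\widetilde D^{i\top}\Xi\beta^i+r .
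\end{equation}
Moreover, $u^*$ is adapted to the filtration $\F^c_t\vee\sigma(X^*_{\vartheta_s}:s\le t)$ generated by its own reports. It is optimal among all square-integrable $\mathbb F$-progressive controls with this property.
\end{Theorem}
\begin{proof}
See \ref{app:late}.
\end{proof}

\begin{Remark}
If $\vartheta_t=t$, then $\Xi=\Phi$. In the Markov case, the iteration in \ref{app:main} then produces only functions of $(\theta_t,t)$. When $\theta_0$ has full support, \eqref{eq:riclate} is the integral form of the two coupled Riccati systems of \cite{GWW}. Since their hypothesis does not involve the law of $\theta_0$, Remark~\ref{rem:HK} recovers \cite[Theorem~4.1]{GWW}. The jump integrands given there are the jumps of $p$ in \eqref{eq:p}.
\end{Remark}

\subsection{Hidden Regimes}

Consider the Markov case. Let $(\cY_t)$ be a subfiltration of $\mathbb F^c$, and put $\mathcal S_t=\cY_t\vee\sigma(\theta_t)$. We impose the hidden Markov property
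\begin{equation}\label{eq:hm}
\E^c_t[f]=\E[f\mid\mathcal S_t],\qquad f\in L^2(\mathcal S_s),\quad s\ge t .
\end{equation}
It holds when $\cY_t$ is trivial, is generated by the path of a function of $\theta$, or is generated by samples of $\theta$ at fixed times. It also holds for a signal $\int_0^\cdot h(\theta_s)\dd s+V$, with $V$ an independent Brownian motion, if $\mathbb F^c$ is generated by $(\theta,V)$. The inclusion $\cY_t\subset\F^c_t$ says that the signal is public. For some $0\le N_0\le N$, take
\begin{equation}\label{eq:hid}
\cG_t=\cY_t\vee\mathcal X\vee\sigma(W^i_s:s\le t,\ i\le N_0).
\end{equation}

Let $H,K$ solve the linear equations
\[
\begin{aligned}
&\mathcal LH+A^\top H+HA+\sum_{i=1}^NC^{i\top}HC^i+Q=0,&\qquad H_{(\ell,T)}&=G_\ell,\\
&\mathcal LK+\widetilde A^\top K+K\widetilde A+\sum_{i=1}^N\widetilde C^{i\top}H\widetilde C^i+\widetilde Q=0,& K_{(\ell,T)}&=\widetilde G_\ell .
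\end{aligned}
\]
This choice removes the state and terminal weights. The remaining weights are
\[
\begin{aligned}
S^{HK}&=S+HB+\sum_{i=1}^NC^{i\top}HD^i,&\qquad R^{HK}&=R+\sum_{i=1}^ND^{i\top}HD^i,\\
\widetilde S^{HK}&=\widetilde S+K\widetilde B+\sum_{i=1}^N\widetilde C^{i\top}H\widetilde D^i,& \widetilde R^{HK}&=\widetilde R+\sum_{i=1}^N\widetilde D^{i\top}H\widetilde D^i .
\end{aligned}
\]
Let $\pi^\ell_t=\mathbb P(\theta_t=\ell\mid\cY_t)$, and use the convention $0/0=0$. Let $\mathbf A,\mathbf C^i$ be block diagonal with blocks $A_{(\ell,t)},C^i_{(\ell,t)}$. Let $\mathbf B,\mathbf D^i,\mathbf S$ be block columns whose $\ell$th blocks are $B_{(\ell,t)},D^i_{(\ell,t)},S^{HK}_{(\ell,t)}$ multiplied by $(\pi^\ell_t)^{1/2}$. Let $\mathbf R=\sum_\ell\pi^\ell_tR^{HK}_{(\ell,t)}$. The matrices with a tilde are formed in the same way. For $s\ge t$, define the $nd\times nd$ matrix $\mathbf U_{s,t}$ by its blocks, and the map $\mathcal T_{t,s}$, by
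\[
\mathbf U^{j\ell}_{s,t}=\frac{\mathbb P(\theta_t=\ell,\ \theta_s=j\mid\cY_s)}{(\pi^\ell_t\pi^j_s)^{1/2}}\,\mathbf I_{n\times n},\qquad
\mathcal T_{t,s}M=\E[\mathbf U_{s,t}^\top M\mathbf U_{s,t}\mid\cY_t].
\]
The Riccati equations, for bounded symmetric $(\cY_t)$-adapted matrices, are
\begin{equation}\label{eq:richid}
\left\{\begin{aligned}
\bPhi_t&=\int_t^T\mathcal T_{t,s}\Bigl(\mathbf A^\top\bPhi+\bPhi\mathbf A+\sum_{i\le N_0}\mathbf C^{i\top}\bPhi\mathbf C^i-\mathbf L\bSig^{-1}\mathbf L^\top\Bigr)_s\dd s,\\
\bPi_t&=\int_t^T\mathcal T_{t,s}\Bigl(\widetilde{\mathbf A}^\top\bPi+\bPi\widetilde{\mathbf A}+\sum_{i\le N_0}\widetilde{\mathbf C}^{i\top}\bPhi\widetilde{\mathbf C}^i-\widetilde{\mathbf L}\widetilde{\bSig}^{-1}\widetilde{\mathbf L}^\top\Bigr)_s\dd s,
\end{aligned}\right.
\end{equation}
where
\[
\begin{aligned}
\bSig&=\mathbf R+\sum_{i\le N_0}\mathbf D^{i\top}\bPhi\mathbf D^i,&\qquad \mathbf L&=\mathbf S+\bPhi\mathbf B+\sum_{i\le N_0}\mathbf C^{i\top}\bPhi\mathbf D^i,\\
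\widetilde{\bSig}&=\widetilde{\mathbf R}+\sum_{i\le N_0}\widetilde{\mathbf D}^{i\top}\bPhi\widetilde{\mathbf D}^i,& \widetilde{\mathbf L}&=\widetilde{\mathbf S}+\bPi\widetilde{\mathbf B}+\sum_{i\le N_0}\widetilde{\mathbf C}^{i\top}\bPhi\widetilde{\mathbf D}^i .
\end{aligned}
\]

\begin{Theorem}\label{th:hid}
In the Markov case, assume $\mathbf{(A1)}$--$\mathbf{(A3)}$, \eqref{eq:hm} and \eqref{eq:hid}. The cost is uniformly convex if and only if \eqref{eq:richid} has a solution with $\bSig,\widetilde{\bSig}$ uniformly positive definite. This solution is unique, and
\begin{equation}\label{eq:uhid}
u^*_t=-\bSig^{-1}\mathbf L^\top(z_t-\bar z_t)-\widetilde{\bSig}^{-1}(\widetilde{\mathbf L}^\top\bar z_t+\hbar_t),
\end{equation}
where $z_t\in\mathbb R^{nd}$ has blocks $(\pi^\ell_t)^{-1/2}\E[X^*_t\ind_{\{\theta_t=\ell\}}\mid\cG_t]$ and $\bar z_t=\E[z_t\mid\cY_t]$.
\end{Theorem}
\begin{proof}
See \ref{app:hid}.
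\end{proof}

\section{Examples}\label{sec:ex}

The first two examples show that our criterion is strictly weaker than the hypothesis of \cite{GWW}. The third shows what can happen without stability.

\medskip
\noindent\textbf{Example 1.} Let $d=2$, $\lambda^{12}=\lambda^{21}=\lambda>0$, and let $\theta_0$ be uniform. Put $B_1=1$, $B_2=-1$, and consider
\[
\dd X_t=B_{\theta_t}u_t\dd t,\qquad J=\frac12\E\Bigl\{\int_0^T(u_t^2+2r_tu_t)\dd t-X_T^2\Bigr\}.
\]
With full information, $u_t=B_{\theta_t}$ gives $2J^0(0,0;u)=T-T^2$. So no $H,K$ as in \cite[Theorem~4.1]{GWW} exist for $T\ge1$, and the value is $-\infty$ for $T>1$.

Now let $\cY_t$ be trivial. Then $H=K=-1$, $\mathbf R=1$ and $\mathbf B=-\mathbf S=\mathbf e:=2^{-1/2}(1,-1)^\top$. Also $\mathbf U_{s,t}$ is symmetric, with $\mathbf U_{s,t}\mathbf e=e^{-2\lambda(s-t)}\mathbf e$. System \eqref{eq:richid} is an ordinary differential equation, and its maximal solution is $\bPhi_t=\bPi_t=(1-y(T-t))\mathbf e\mathbf e^\top$, where
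\[
y'=(y-2\lambda)^2+4\lambda(1-\lambda),\qquad y(0)=1 .
\]
For $\lambda\ge1$, $y$ stays below the smaller zero of the right side, so the cost is uniformly convex for every $T$. For $\lambda<1$, integration shows that it is uniformly convex if and only if
\[
T<\frac{\arccos(1-2\lambda)}{2\sqrt{\lambda(1-\lambda)}} .
\]
The optimal control is $u^*_t=y(T-t)\,\E[B_{\theta_t}X^*_t\mid\cG_t]-\hbar_t$. Note that the usual estimate $\E[X_t\mid\cG_t]=\xi$ does not respond to the control at all.

\medskip
\noindent\textbf{Example 2.} Let $\dd X_t=u_t\dd t+u_t\dd W_t$, $J=\frac12\E\{X_T^2-\frac12\int_0^Tu_t^2\dd t\}$ and $\vartheta_t=(t-h)^+$. System \eqref{eq:riclate} gives $\Pi=\Phi$ and
\[
\Xi_t=\Phi_{(t+h)\wedge T},\qquad \dot\Phi_t=\frac{\Phi_t^2}{\Xi_t-\frac12},\qquad\Phi_T=1 .
\]
For $h=0$, $\Phi$ reaches $\frac12$ at $T-t=\ln2-\frac12$. The hypothesis of \cite{GWW} therefore requires $T<\ln2-\frac12$. For $h\ge\frac12$, we have $\Phi_t=1/(1+2(T-t))$ when $t\ge T-h$. Since $\Phi$ is increasing, $\Sigma=\Xi-\frac12$ is uniformly positive exactly when $\Phi_{h\wedge T}>\frac12$. So the cost is uniformly convex if and only if $T<h+\frac12$.

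\medskip
\noindent\textbf{Example 3.} Let the environment be trivial, $n=m=N=1$, $T=3$, and
\[
\dd X_t=u_t\ind_{\{t>2\}}\dd t+u_t\ind_{\{t\le2\}}\dd W_t,\qquad J=\frac12\E\Bigl\{\int_0^3u_t^2\dd t+X_3^2\Bigr\}.
\]
Let $\cG_t$ be trivial for $t<2$. For $t\ge2$, let it be generated by the integrals $\int_0^2k\,\dd W$ with $k(s)=k(2-s)$.

Start at time $1$ from $\eta=\int_0^1f\dd W$, with $f$ deterministic. Minimizing over the control on $(2,3]$ replaces the doubled cost after time $2$ by $\|X_2\|^2-\frac12\|\sE_2X_2\|^2$. The operator $\sE_2$ symmetrizes the deterministic integrand of $X_2$. What remains to be minimized is
\[
\frac34\|f\|_{L^2}^2+\int_1^2\Bigl[\frac74u_s^2-\frac12u_sf(2-s)\Bigr]\dd s .
\]
Hence $u^*_s=f(2-s)/7$ and $\|X^*_s\|\le2\|f\|_{L^2}$ on $(1,2)$.

Suppose that $u^*_s=\Theta_sX^*_s$ a.e., with bounded operators $\Theta_s$ that do not depend on $f$. Then, for a.e.\ $s$, we get $|f(2-s)|\le14\|\Theta_s\|\|f\|_{L^2}$ for all polynomials $f$ with rational coefficients. This is impossible, because point evaluation is unbounded in the $L^2$ norm. So no such feedback exists, although $\mathbf{(PD)}$ holds.

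\section{Financial Applications}\label{sec:fin}

We return to the conditional mean-variance problem with liability in \cite[Section~6]{GWW}. The net wealth and the criterion are
\[
\dd X_t=(\iota X_t+\mu^\top u_t-a)\dd t+(\varsigma^\top u_t-c)\cdot\dd W_t,\qquad
J=\E\Bigl\{\frac{\varrho_{\theta_T}}2\operatorname{Var}(X_T\mid\F^\theta_T)-X_T\Bigr\}.
\]
The interest rate $\iota$, the excess returns $\mu$, the volatility $\varsigma$ and the liability coefficients $a,c$ are bounded functions of $(\theta_t,t)$. We assume that $M=\varsigma\varsigma^\top$ is uniformly positive definite and that $\varrho_\ell>0$. The investor now sees the regime, but learns the wealth only through the reports $X_{\vartheta_t}$, with $\vartheta$ as in Theorem~\ref{th:late} and $\mathbb F^c=\mathbb F^\theta$.

\begin{Proposition}
For every such $\vartheta$ and every $T$, the equations
\[
\Psi^\nu_t=\E^c_t\Bigl[\varrho_{\theta_T}+\int_t^T\Bigl(2\iota\Psi^\nu_s-\ind_{\{\nu\le\vartheta_s\}}\mu^\top M^{-1}\mu\,\frac{\Phi_s^2}{\Xi_s}\Bigr)\dd s\Bigr],\qquad \Phi_t=\Psi^0_t,\quad \Xi_t=\Psi^t_t,
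\]
have a unique bounded solution with $\Xi$ uniformly positive. The unique optimal strategy is
\[
u^*_t=M^{-1}\varsigma c+\frac{M^{-1}\mu}{\Xi_t}\Bigl(\E^c_t\bigl[e^{\int_t^T\iota\,\dd s}\bigr]-\Phi_t(\sE_tX^*_t-\bar X^*_t)\Bigr).
\]
\end{Proposition}
\begin{proof}
As in \cite{GWW}, take $K=0$ and
\[
H_{(\ell,t)}=\E\Bigl[\varrho_{\theta_T}\exp\int_t^T(2\iota-\mu^\top M^{-1}\mu)\dd s\Bigm|\theta_t=\ell\Bigr].
\]
The transformed weights are definite, so the cost is uniformly convex by Remark~\ref{rem:HK}, and Theorem~\ref{th:late} applies. Here $\widetilde G=0$, $g=-1$, $\Sigma=\widetilde\Sigma=\Xi M$, $L=\Phi\mu^\top$ and $\widetilde L=\Pi\mu^\top$. Gronwall's inequality gives $\Pi=0$. Then \eqref{eq:phi} gives $\varphi_t=-\E^c_t[e^{\int_t^T\iota\,\dd s}]$ and $\hbar=\mu\varphi-\Xi\varsigma c$. Substitute these in \eqref{eq:ulate}.
\end{proof}

The liability hedge $M^{-1}\varsigma c$ is thus unaffected by late reports. The speculative position is computed from the predicted wealth and is scaled by $\Xi^{-1}$ in place of $\Phi^{-1}$.

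\section{Concluding remarks}\label{sec:con}

For bounded coefficients adapted to an environment independent of $W$, the theorem of \cite{GWW} extends with its decoupling formulas exactly to stable information patterns. For these patterns, a definite equivalent cost exists exactly when the cost is uniformly convex.

Some questions remain open. The necessity in Corollary~\ref{cor} concerns the form \eqref{eq:p}. An unstable pattern may still admit an optimal feedback, with additional terms in $\zeta$, although Example~3 shows that not all of them do. Our results also do not cover noisy observation of the state, or signals in which $W$ itself masks a hidden drift.

\appendix

\section{Proof of Theorem~\ref{th:nec}}\label{app:nec}

\begin{proof}
\textit{Step 1: A family of test problems.}
Fix $0\le a_1<a_2\le t_*<t_0<t_1\le T$ and $\varepsilon>0$, and put $I=(a_1,a_2]$. Let $\kappa^1,\kappa^2$ be bounded and $\F^e_{t_*}$-measurable, and set $A^j=\kappa^j\ind_{(t_*,t_0]}/(t_0-t_*)$. Let $f^1,f^2$ be bounded deterministic $\mathbb R^N$-valued functions that vanish after $t_*$, with $f^1=0$ on $I$ and $f^2=0$ on $[0,a_2]$. Consider
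\[
\begin{aligned}
\dd X^1&=(A^1X^1+\varepsilon\ind_{(t_0,t_1]}u)\dd t+X^1f^1\cdot\dd W,&\qquad X^1_0&=1,\\
\dd X^2&=A^2X^2\dd t+X^2f^2\cdot\dd W,& X^2_0&=0,
\end{aligned}
\]
with $2J=\int_0^T\|u\|^2\dd t+\|X^1_T+X^2_T\|^2$. Superscripts denote components. We have $X^2=0$, and the diffusion vanishes on $I$. By hypothesis, $\zeta=0$ a.e.\ on $I$.

Write $\mathcal E(f)=\exp(\int_0^Tf\cdot\dd W-\frac12\int_0^T|f|^2\dd t)$. Put $x=X^1_{t_0}=e^{\kappa^1}\mathcal E(f^1)$ and $w=X^1_T$. Then $p^1_T=p^2_T=w$. On $(t_0,t_1]$ we have $p^1_s=\E_s[w]$, and hence $u_s=-\varepsilon\sE_sw$. Therefore
\[
w=(1+\varepsilon^2\mathsf K)^{-1}x,\qquad \mathsf K=\int_{t_0}^{t_1}\sE_s\dd s .
\]

\textit{Step 2: An orthogonality relation.}
Let $k$ be square-integrable, $\mathbb F^W$-progressive and supported in $I$. The solution of
\[
\dd Z=A^2Z\dd t+(Zf^2+k)\cdot\dd W,\qquad Z_0=0,
\]
has terminal value $y=e^{\kappa^2}\mathcal E(f^2)\int_Ik\cdot\dd W$. It\^o's formula for $p^2Z$ gives $\ip{w}{y}=\int_I\ip{\zeta^2}{k}\dd t=0$. This holds for every $\varepsilon>0$. The coefficient of $\varepsilon^2$ in the Neumann series of $w$ yields
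\begin{equation}\label{eq:orth}
\int_{t_0}^{t_1}\ip{\sE_sx}{y}\dd s=0 .
\end{equation}

\textit{Step 3: Density.}
The space $\cH_{t_*}$ is the tensor product of $L^2(\F^e_{t_*})$ and the $L^2$ spaces of the increments on $[0,a_1]$, $I$ and $(a_2,t_*]$. The variables $e^\kappa$ are total in the first factor, and stochastic exponentials are total in the others. So the variables $x$ are total in $\sN_I\cH_{t_*}$. By martingale representation on $I$, the variables $y$ are total in $(1-\sN_I)\cH_{t_*}$. Thus \eqref{eq:orth} holds for all $x$ and $y$ in these two spaces.

Use countable dense subsets, differentiate in $t_1$, and let $t_0\downarrow t_*$. For a.e.\ $s$, and simultaneously for all rational $a_1<a_2\le t_*<s$, we obtain
\[
\ip{\sE_s\sN_Ix}{(1-\sN_I)y}=0,\qquad x,y\in\cH_{t_*}.
\]
By separability, $\bigcup_{t_*<s}\cH_{t_*}$ is dense in $\cH_s$ for all but countably many $s$. Since $\sE_s=\E_s\sE_s\E_s$ and $\E_s$ commutes with $\sN_I$, it follows that $(1-\sN_I)\sE_s\sN_I=0$. Taking adjoints shows that $\sE_s$ commutes with $\sN_I$. By \eqref{eq:chaos}, $\sN_I$ is strongly continuous in the endpoints of $I$ and agrees with $\sN_{I\cap[0,s]}$ on $\cH_s$. So the commutation extends to all intervals.
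\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
\textit{Step 1: \textup{(iii)} implies \textup{(i)}, and \textup{(i)} implies \textup{(ii)}.}
If $\sP$ is strongly regular, then $\sG^\sP=0$ and
\begin{equation}\label{eq:square}
\ip{\sQ^\sP x}{x}+2\ip{\sS^\sP v}{x}+\ip{\sR^\sP v}{v}=\ip{\sR^\sP(v-\Theta x)}{v-\Theta x},\qquad v\in U_t .
\end{equation}
So (i) holds with $\sH=\sP$. If (i) holds, use \eqref{eq:equiv} with $(t,\eta)=(0,0)$ and the first part of Lemma~\ref{lem:ol}, whose proof applies to any bounded weights. This gives (ii).

In Steps 2--4 we assume \eqref{eq:uc} and construct a solution backwards, on intervals of a fixed length $h$. Constants depend only on $T$, $\delta$ and the bounds of the coefficients. The induction hypothesis at $t_1\in(0,T]$ is that some $\sH\in\Delta$ has the following properties:
\begin{itemize}
\item $\sH_T=\sG$, and $\dot\sH=0$ on $[0,t_1)$;
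\item $\sR^\sH\ge\delta/4$ on $U_t$ and $\dot\sH=\mathcal R(\sH)$, a.e.\ on $[t_1,T]$.
\end{itemize}
It holds at $t_1=T$ with $\sH=(\sG,0)$. On $[t_1,T]$, let $\Theta$ be the gain associated with $\sH$.

\textit{Step 2: A bound independent of $t_1$.}
By \eqref{eq:equiv} and \eqref{eq:square},
\[
\ip{\sH_{t_1}\eta}{\eta}=\min_u2J^0(t_1,\eta;u),\qquad\eta\in\cH_{t_1}.
\]
The minimum is attained by $u=\Theta X$, which is admissible by \eqref{eq:est}. The choice $u=0$ bounds it above by $c\|\eta\|^2$. Extending controls by zero shows that \eqref{eq:uc} also holds on $[t_1,T]$. With $\rho^2=\int_{t_1}^T\|u\|^2\dd t$, expanding the quadratic form and using \eqref{eq:est} gives
\[
2J^0(t_1,\eta;u)\ge\delta\rho^2-c\rho\|\eta\|-c\|\eta\|^2\ge-\Bigl(c+\frac{c^2}{4\delta}\Bigr)\|\eta\|^2 .
\]
Hence $\|\sH_{t_1}\|\le c_0$, with $c_0$ independent of $t_1$. By \eqref{eq:Hbound}, $\|\sH_t\|\le c_0$ and $\|\sH^\sharp_t\|\le c_0$ for a.e.\ $t\le t_1$. So $\sQ^\sH$ and $\sS^\sH$ are bounded on $[0,t_1]$ by a constant independent of $t_1$.

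\textit{Step 3: Positivity of the control weight before $t_1$.}
Let $t_0=(t_1-h)^+$. Start from the zero state. Use a control that vanishes before $t_0$, is an arbitrary admissible $u$ on $[t_0,t_1]$, and equals $\Theta X$ after $t_1$. In \eqref{eq:equiv}, only the integral over $[t_0,t_1]$ is nonzero. On that interval, $\|X_s\|^2\le c\int_{t_0}^{t_1}\|u\|^2\dd t$ by \eqref{eq:est}. Consequently,
\[
\delta\int_{t_0}^{t_1}\|u\|^2\dd t\le2J^0(0,0;u)\le\int_{t_0}^{t_1}\ip{\sR^\sH u}{u}\dd t+c(h+\sqrt h)\int_{t_0}^{t_1}\|u\|^2\dd t .
\]
Choose $h$ with $c(h+\sqrt h)\le\delta/2$. Take $u_t=\ind_{\mathcal O}(t)\sE_tw$, where $\mathcal O\subset[t_0,t_1]$ is Borel and $w$ runs through a countable dense subset of $\cH_T$. It follows that $\sR^\sH\ge\delta/2$ on $U_t$ for a.e.\ $t\in[t_0,t_1]$.

\textit{Step 4: Extension and uniqueness.}
Consider the region
\[
\|\sP_t\|\le c_0+1,\qquad\|\sP^\sharp_t\|\le c_0+1,\qquad\sR^\sP_t\ge\delta/4 .
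\]
There $\mathcal R(\sP)_t$ is bounded by a constant $c_1$. By the resolvent identity, it is also Lipschitz in $(\sP_t,\sP^\sharp_t)$, with a constant $c_2$ for the maximum of the two norms.

Let $\mathfrak B$ be the set of $\sP\in\Delta$ with $\sP_T=\sG$, $\dot\sP=\dot\sH$ outside $[t_0,t_1]$, and $\|\dot\sP_t\|\le c_1$ on $[t_0,t_1]$. It is complete for the distance $\operatorname{ess\,sup}_t\|\dot\sP_t-\dot\sP'_t\|$. Decrease $h$ so that
\[
c_1h\le1,\qquad c_1h\sup_t\|\sD_t\|^2\le\delta/4,\qquad c_2h\le1/2 .
\]
By Step~3 and \eqref{eq:Hbound} applied to $\sP-\sH$, every $\sP\in\mathfrak B$ lies in the above region a.e.\ on $[t_0,t_1]$. Since the pattern is stable, $\sE$ is diagonal. Hence $(\sR^\sP)^{-1}=(\sR^\sP+1-\sE)^{-1}\sE$ and $\mathcal R(\sP)$ are self-adjoint diagonal bounded families on $[t_0,t_1]$.

Replacing $\dot\sP$ by $\mathcal R(\sP)$ on $[t_0,t_1]$ therefore maps $\mathfrak B$ into itself. This map is a contraction by \eqref{eq:Hbound}. Its fixed point satisfies the induction hypothesis at $t_0$. As $h$ does not depend on $t_1$, finitely many steps prove (iii).

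For two strongly regular solutions, the Lipschitz property and \eqref{eq:Hbound} give $\|\dot\sP_t-\dot\sP'_t\|\le c\int_t^T\|\dot\sP_s-\dot\sP'_s\|\dd s$. They coincide by Gronwall's inequality.

We record a consequence of the construction.
\begin{quote}
\textit{Invariance principle.} Suppose that a property of $\dot\sP$ holds for $\dot\sP=0$ and is preserved by uniform limits. Suppose also that it is preserved when $\dot\sP$ is replaced by $\mathcal R(\sP)$ on an interval where $\sR^\sP$ is uniformly positive. Then the strongly regular solution has this property.
\end{quote}

\textit{Step 5: The optimal control and cost.}
Diagonal operators preserve kernels supported at $\emptyset$. So $\hbar$ and $\psi$ are $\mathbb F^e$-adapted when $\varphi$ is. The right side of \eqref{eq:phi} is a contraction for the norm $(\int_0^Te^{\kappa t}\|\varphi_t\|^2\dd t)^{1/2}$ when $\kappa$ is large, so there is a unique solution. For $Z$ as in Lemma~\ref{lem:ito}, the stochastic integral is orthogonal to $L^2(\F^e_T)$, and Fubini's theorem gives
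\begin{equation}\label{eq:dualphi}
\ip{g}{Z_T}-\ip{\varphi_t}{Z_t}=\int_t^T\bigl[\ip{\varphi}{b'}-\ip{\psi}{Z}\bigr]\dd s .
\end{equation}
Let $u\in\mathcal U$. Remove the terminal terms of $J$ by Lemma~\ref{lem:ito} and \eqref{eq:dualphi} with $Z=X$. By \eqref{eq:square} and the definition of $\psi$,
\[
2J(\xi;u)=\ip{\sP_0\xi}{\xi}+2\ip{\varphi_0}{\xi}+\int_0^T\bigl[\ip{\sR^\sP(u-\Theta X)+2\hbar}{u-\Theta X}+\ip{\sP^\sharp\beta}{\beta}+2\ip{\varphi}{\alpha}\bigr]\dd t .
\]
With $w=u-\Theta X+(\sR^\sP)^{-1}\hbar$, this reads
\[
J(\xi;u)=\mathcal V(\xi)+\frac12\int_0^T\ip{\sR^\sP w}{w}\dd t .
\]
The closed-loop equation, which expresses $w=0$, has exactly one solution, and its control belongs to $\mathcal U$. This proves \eqref{eq:u} and \eqref{eq:V}.

\textit{Step 6: The adjoint processes.}
Drop the stars on $X$ and $u$, define $p,\zeta$ by \eqref{eq:p}, and put $f=\sA^*p+\sC^*\zeta+\sQ X+\sS u+q$. Then $p_T=\sG X_T+g$. The stationarity condition reads $(\sS^\sP)^*X+\sR^\sP u+\hbar=0$, which is \eqref{eq:u}. This identity also gives $\sS^\sP(\sR^\sP)^{-1}(\sS^\sP)^*X-\Theta^*\hbar=-\sS^\sP u$. Hence, by \eqref{eq:ric} and \eqref{eq:phi},
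\[
\dot\sP X+\sP b-\psi=-\sS^\sP u+\sP\sB u-\sA^*p-\sC^*\sP^\sharp(\sC X+\beta)-\sQ X-q=-f .
\]
Adding Lemma~\ref{lem:ito} and \eqref{eq:dualphi}, we obtain, for every $Z$,
\[
\ip{p_T}{Z_T}-\ip{p_t}{Z_t}=\int_t^T\bigl[-\ip{f}{Z}+\ip{p}{b'}+\ip{\zeta}{\sigma'}\bigr]\dd s .
\]
Taking $Z$ constant on $[t,T]$ gives $p_t=\E_t[p_T+\int_t^Tf\dd s]$. Thus $\mathfrak n_t=p_t-p_0+\int_0^tf\dd s$ is a square-integrable martingale, and we take its c\`adl\`ag version. Taking $t=0$ and $Z=\int_0^\cdot\sigma'\cdot\dd W$ gives $\ip{\mathfrak n_T}{Z_T}=\int_0^T\ip{\zeta}{\sigma'}\dd s$ for every $\sigma'$. So $\mathfrak m=\mathfrak n-\int_0^\cdot\zeta\cdot\dd W$ is strongly orthogonal to $W$, and \eqref{eq:ham} holds. Uniqueness follows from Lemma~\ref{lem:ol}.
\end{proof}

\section{Proof of Theorem~\ref{th:late}}\label{app:late}

\begin{proof}
\textit{Step 1: Reduction to matrices.}
Conditionally on the environment, $\vartheta_t$ is a fixed time. So on $\cH_t$ the field $\sE_t(\gamma)$ is multiplication by $\ind_{\{\tau(\gamma)\le\vartheta_t\}}$.

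Say that a family has \emph{matrix form} if its field is $\Phi_t(1-\sJ)+\Pi_t\sJ$ at $\emptyset$ and is multiplication by $\Psi^{\tau(\gamma)}_t$ at $\gamma\ne\emptyset$. Here the matrices are bounded, symmetric and $\mathbb F^c$-adapted, and
\begin{equation}\label{eq:cons}
\Psi^\nu_t=\Phi_t\quad\text{on }\{\nu\le\vartheta_t\}.
\end{equation}
Let $\chi$ be a bounded, centered, nonzero $\mathcal X$-measurable variable. For $v\in L^2(\F^c_t)$, the vector $\chi v$ lies in the range of $\sE_t-\sJ$, and $v$ lies in that of $\sJ$. Testing on these vectors and on the first chaos shows that the operator norm controls the essential suprema of all the matrices. Matrix form is therefore preserved by uniform limits.

Let $\sP_T=\sG$, and let $\dot\sP$ have matrix form. For a bounded $\F^c_T$-measurable matrix $M$, the operator $\E^e_tM\E^e_t$ is multiplication by $\E^c_t[M]$ on $L^2(\F^e_t)$. The event $\{\nu\le\vartheta_t\}$ belongs to $\F^c_t$ and is contained in $\{\nu\le\vartheta_s\}$ for $s\ge t$. By \eqref{eq:H}, $\sP_t$ then has matrix form, and $\sP^\sharp_t$ multiplies each diffusion component by $\Xi_t=\Psi^t_t$. Using \eqref{eq:cons}, we find
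\begin{equation}\label{eq:RS}
\sR^\sP=\Sigma(\sE-\sJ)+\widetilde\Sigma\sJ,\qquad \sS^\sP=L(\sE-\sJ)+\widetilde L\sJ .
\end{equation}
The same test vectors show that $\sR^\sP$ is uniformly positive if and only if $\Sigma$ and $\widetilde\Sigma$ are. In that case $\mathcal R(\sP)$ has matrix form, and its matrices are the negatives of the integrands in \eqref{eq:riclate}. By the invariance principle, uniform convexity yields a solution of \eqref{eq:riclate}.

Conversely, take a solution of \eqref{eq:riclate} with $\Sigma,\widetilde\Sigma$ uniformly positive. Fix $t\ge\nu$. For $s\ge t$, the matrix $Y_s=\ind_{\{\nu\le\vartheta_t\}}(\Psi^\nu_s-\Phi_s)$ satisfies $Y_s=\E^c_s\int_s^T(A^\top Y+YA)\dd s'$, so it vanishes. Hence \eqref{eq:cons} holds, and the matrices define a strongly regular solution of \eqref{eq:ric}. Theorem~\ref{th:main} gives uniform convexity and uniqueness.

The contraction defining $\varphi$ preserves $\mathbb F^c$-adapted processes. So \eqref{eq:ulate} follows from \eqref{eq:u} and \eqref{eq:RS}.

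\textit{Step 2: Implementation from the reports.}
For any control and any fixed $s\le t$, the variable $X_s\ind_{\{s\le\vartheta_t\}}$ is fixed by $\sE_t$. By continuity, the path of $X$ up to $\vartheta_t$ is $\cG_t$-measurable. Every control adapted to its own reports therefore lies in $\mathcal U$. It remains to show that $u^*$ is such a control.

Applying $\sJ$ to the closed-loop system shows that $\bar X^*$ and $\bar u^*$ are determined by an $\mathbb F^c$-adapted linear differential equation. Apply $\sE_t$ to the state equation on $[0,t]$. This stops the stochastic integral at $\vartheta_t$ and leaves $u^*_s$ unchanged for $s\le t$. So $\sE_tX^*_t=y_t$, where
\[
\dot y_s=Ay_s+Bu^*_s+\widehat A\bar X^*_s+\widehat B\bar u^*_s+\alpha_s\quad\text{on }[\vartheta_t,t],\qquad y_{\vartheta_t}=X^*_{\vartheta_t}.
\]
By variation of constants, \eqref{eq:ulate} becomes a pathwise Volterra equation
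\[
u^*_t=k_t+k'_tX^*_{\vartheta_t}+\int_{\vartheta_t}^tk''_{t,s}u^*_s\dd s ,
\]
with $\F^c_t$-measurable coefficients and a bounded kernel. Its Neumann series shows that $u^*_t$ is measurable with respect to $\F^c_t\vee\sigma(X^*_{\vartheta_s}:s\le t)$.
\end{proof}

\section{Proof of Theorem~\ref{th:hid}}\label{app:hid}

\begin{proof}
\textit{Step 1: Removing the state weights.}
Let $\sH$ be built from $H,K$ as in Remark~\ref{rem:HK}, so that $\sQ^\sH=0$ and $\sG^\sH=0$. Transforming by $\sH$ and then by $\sP$ is the same as transforming by $\sH+\sP$. Thus $\sH+\sP$ solves \eqref{eq:ric} if and only if $\sP$ solves it for the transformed weights, and the two gains coincide. Uniform convexity is unchanged, by \eqref{eq:equiv}. We work with the transformed weights, so $\sP_T=0$.

\textit{Step 2: Coordinates for the regime.}
Write $L^2(\F_T)=L^2(\F^c_T)\otimes L^2(\mathcal X\vee\F^W_T)$. Let $\sO$ average out $W^{N_0+1},\dots,W^N$. Both $\sO$ and $\sJ$ act on the second factor. On the first factor, define $\sY_t=\E[\,\cdot\mid\cY_t]$ and
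\[
(\sZ_tx)^\ell=(\pi^\ell_t)^{-1/2}\E[x\ind_{\{\theta_t=\ell\}}\mid\cY_t],\qquad\text{so that}\qquad
\sZ_t^*z=\sum_\ell\ind_{\{\theta_t=\ell\}}(\pi^\ell_t)^{-1/2}z^\ell .
\]
Then $\sE_t=\sY_t\sO$ on $\cH_t$ and $\sZ_t^*\sZ_t=\E[\,\cdot\mid\mathcal S_t]$. The operator $\sZ_t$ maps $L^2(\mathcal S_t;\mathbb R^n)$ isometrically onto the space of $z\in L^2(\cY_t;\mathbb R^{nd})$ with $z^\ell=0$ on $\{\pi^\ell_t=0\}$. The definitions give
\begin{equation}\label{eq:inter}
\sZ A=\mathbf A\sZ,\quad \sZ C^i=\mathbf C^i\sZ,\quad \sZ B\sY=\mathbf B\sY,\quad \sZ D^i\sY=\mathbf D^i\sY,\quad S^{HK}\sY=\sZ^*\mathbf S\sY,\quad \sY R^{HK}\sY=\mathbf R\sY,
\end{equation}
and the same identities with tildes.

Let $x\in L^2(\F^c_t)$ and $s\ge t$. By \eqref{eq:hm}, $x-\sZ_t^*\sZ_tx$ is orthogonal to $L^2(\mathcal S_s)$. Since $\sZ_tx$ is $\cY_s$-measurable,
\[
\sZ_sx=\sZ_s\sZ_t^*\sZ_tx=\mathbf U_{s,t}\sZ_tx .
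\]
The operator $\sZ_s\sZ_t^*$ is a contraction, so $\mathcal T_{t,s}\mathbf I\le\mathbf I$. For every bounded $\cY_s$-measurable matrix $M$ we obtain
\begin{equation}\label{eq:comp}
\E^c_t\,\sZ_s^*M\sZ_s\,\E^c_t=\sZ_t^*(\mathcal T_{t,s}M)\sZ_t .
\end{equation}

\textit{Step 3: Invariance.}
Consider families of the form
\begin{equation}\label{eq:form}
\sZ_t^*\bPhi_t\sZ_t(\sO-\sJ)+\sZ_t^*\bPi_t\sZ_t\sJ ,
\end{equation}
where the matrices are bounded, symmetric and $(\cY_t)$-adapted, and their $\ell$th block row and column vanish on $\{\pi^\ell_t=0\}$. Because $\mathcal X$ is nontrivial, the norm of \eqref{eq:form} is the larger of the essential suprema of the two matrix norms. So this form is preserved by uniform limits.

If $\dot\sP$ has the form \eqref{eq:form}, then so does $\sP_t$, by \eqref{eq:H} and \eqref{eq:comp}. The field $\sO(\gamma)$ projects each Brownian index onto its first $N_0$ coordinates, and $\sJ(\gamma t)=0$. Hence
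\[
(\sP^\sharp_t\sigma)^i=\ind_{\{i\le N_0\}}\sZ_t^*\bPhi_t\sZ_t\sO\sigma^i .
\]
By \eqref{eq:inter},
\[
\sR^\sP=\bSig\sY(\sO-\sJ)+\widetilde{\bSig}\sY\sJ,\qquad \sS^\sP=\sZ^*\mathbf L\sY(\sO-\sJ)+\sZ^*\widetilde{\mathbf L}\sY\sJ .
\]
Thus $\sR^\sP$ is uniformly positive if and only if $\bSig$ and $\widetilde{\bSig}$ are. In that case $-\mathcal R(\sP)$ has the form \eqref{eq:form}, and its matrices are the two brackets in \eqref{eq:richid}. By \eqref{eq:comp}, equation \eqref{eq:ric} for such families is exactly \eqref{eq:richid}.

The invariance principle now shows that uniform convexity yields a solution of \eqref{eq:richid}. Theorem~\ref{th:main} gives the converse and uniqueness. Finally, $\sZ_t\sO X^*_t=z_t$ and $\sZ_t\sJ X^*_t=\bar z_t$. The process $\varphi$ is $\mathbb F^c$-adapted, so $\hbar_t$ is $\cY_t$-measurable. Therefore \eqref{eq:u} becomes \eqref{eq:uhid}.
\end{proof}

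\end{document}
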